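\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\lk}[1]{\xrightarrow{#1}}

\begin{document}

\begin{frontmatter}

\title{Enforcing Opacity under Dynamic Information Release\\ by a Public Full-Observation Supervisor:\\ 2-EXPTIME-Complete for Histories, Undecidable for Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Opacity, Discrete-Event Systems, Information Release, Supervisory Control, Lower Bounds
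\end{keyword}

\begin{abstract}
Under the dynamic information release mechanism (DIRM) of Hou, Yin and Li, some events of a finite discrete-event system are withheld from an intruder until a release state is visited. Current-state opacity can then be defined through the intruder's latest observation (the projection) or through all of its successive observations (the history). Both versions can be verified in exponential time. We determine how far this extends to enforcement by a supervisor that observes every event, is known to the intruder, and may control events that the intruder cannot see.
First, for histories, the existence of a supervisor is 2-EXPTIME-complete, and doubly exponential memory is sufficient and sometimes necessary. The lower bounds hold even if each execution withholds at most one event.
Second, for projections, the problem is undecidable, even with at most two releases per execution; with at most one release it is 2-EXPTIME-complete.
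Third, if each execution withholds at most $k$ events, for a fixed $k$, the problem for projections is $(k+1)$-EXPTIME-complete.
If no event is permanently unobservable, both versions are EXPTIME-complete. Thus partial release costs exactly one exponential for histories, and the choice of histories over projections is what keeps enforcement decidable.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Networked systems often disclose information long after it was generated, for instance when a log is opened or a document is declassified. An eavesdropper can then revise its account of the past, and a security guarantee has to survive such revisions. Opacity \cite{bryans} is a guarantee of this kind: every secret execution must have a non-secret execution that looks the same from the outside. See \cite{yin} for a recent overview in the setting of discrete-event systems (DES).

Observations that can be revised are called Orwellian \cite{bryans}. Mullins and Yeddes \cite{mullins} studied the case in which a downgrading event discloses the whole past. Hou, Yin and Li \cite{hou} introduced the more general \emph{dynamic information release mechanism} (DIRM). There, a release is triggered by the state of the system, and it is partial, because some events stay hidden forever. They pointed out that two definitions of opacity now come apart.
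\begin{itemize}
\item
Projection-based opacity compares the observations of two executions as they stand at the end. This is the definition of \cite{mullins,berard}. It can be verified in polynomial space, since the observation map is a rational function \cite{berard}.\vspace{4pt}
\item
History-based opacity also compares all intermediate observations. This is the definition proposed in \cite{hou}. It is verified there in exponential time with the DIRM-observer, which stores a state and two state estimates.
\end{itemize}
For verification, therefore, neither the richer model nor the choice of definition takes us beyond one exponential.

In this paper, we ask whether this remains true when a non-opaque system is to be repaired by supervisory control. The supervisor sees every event, and the intruder knows the supervisor. Under the natural projection, this problem is solved by a construction of exponential size \cite{dubreil}; see also \cite{takai}. The recognized obstacles to synthesis are incomparable observations of supervisor and intruder \cite{cui}, and the presence of several intruders, for which the optimal control need not be regular \cite{badouel}. Neither is present here. Enforcement for the downgrading model is considered in \cite{yeddes}. We know of no earlier decidability result or tight bound for supervisory enforcement under the DIRM.

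The closest complexity results concern games. Games with an opacity condition are EXPTIME-complete \cite{maubert}. Synthesis for knowledge specifications is undecidable when knowledge depends on the strategy and indistinguishability is an arbitrary rational relation \cite{bozzelli}. That theorem does not apply to the particular relation and the single safety property studied here. Full-information protocols with $n$ passive observers give an $(n+1)$-EXPTIME-complete synthesis problem \cite{berwanger}. In that model it is the controller that receives delayed information, whereas our supervisor is perfectly informed.

Our contributions, all for public full-observation supervisors and arbitrary sets of controllable events, are the following.
\begin{itemize}
\item
First, enforcing history-based opacity is 2-EXPTIME-complete. A single withheld event per execution already forces doubly exponential supervisors. Hence no structure of the size of the DIRM-observer can carry a supervisor in general. With full release the problem is only EXPTIME-complete.\vspace{4pt}
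\item
Second, enforcing projection-based opacity is undecidable. Two releases per execution suffice, and with one release the problem is 2-EXPTIME-complete. The definition of \cite{hou}, which was proposed for semantic reasons, is thus also the one that admits synthesis.\vspace{4pt}
\item
Finally, for each fixed $k$, enforcing projection-based opacity with at most $k$ withheld events per execution is $(k+1)$-EXPTIME-complete. Every further withheld event costs another exponential.
\end{itemize}
All lower bounds rest on one construction, in which a withheld event acts as a pebble dropped into the stack of an alternating pushdown machine. We combine it with known techniques: nested counters \cite{stockmeyer}, the succinctness gained from pebbles \cite{globerman}, and the checking of a computation stored on a stack \cite{chandra,walukiewicz}. The upper bounds adapt the subset construction for games \cite{reif} and the elimination of nested observations one at a time \cite{kupferman}.

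Section~\ref{sec2} recalls the DIRM, and Section~\ref{sec3} states the enforcement problem. Section~\ref{sec4} gives the pebble construction. Section~\ref{sec5} derives the lower bounds, and Section~\ref{sec6} matches them. Section~\ref{sec7} concludes. Three lemmas are proved in the appendix.

\section{Preliminaries}\label{sec2}

\subsection{System Model}
A plant is a deterministic finite automaton (DFA) $G=(X,\Sigma,\delta,x_0)$ with a partial transition function. We write $\cL(G)$ for the language it generates and $\delta(s)$ for $\delta(x_0,s)$. The natural projection $P_{\Sigma'}$ erases the letters outside $\Sigma'$. The prefix-closure of $L$ is $\overline{L}$, and $|w|_h$ is the number of occurrences of $h$ in $w$. NFA stands for nondeterministic finite automaton.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. A quantity is \emph{$k$-fold exponential} if it is at most $\exp_k(p(n))$ for a polynomial $p$ in the input size $n$. The class $k$-EXPTIME consists of the problems decidable in $k$-fold exponential time. Hardness refers to polynomial-time many-one reductions.

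\subsection{Records and Histories under the DIRM}
The following notions are from \cite{hou}. The event set is split as $\Sigma=\Sigma_o\dot\cup\Sigma_{uo}\dot\cup\Sigma_r$ into observable, unobservable and releasable events. We are given release states $X_r\subseteq X$ and secret states $X_S\subseteq X$. As in \cite[Remark~1]{hou}, no transition labeled in $\Sigma_r$ enters $X_r$.

Write $s\in\cL(G)$ as $s_1s_2$, where $s_1$ is the longest prefix with $\delta(s_1)\in X_r$, or $s_1=\epsilon$ if there is none. The DIRM projection of $s$, which we call its \emph{record}, and the \emph{history} of $s$ are
\begin{align*}
P_R(s)&=P_{\Sigma_o\cup\Sigma_r}(s_1)\,P_{\Sigma_o}(s_2),\\
H_R(s)&=\{P_R(s'):s'\in\overline{\{s\}}\}.
\end{align*}
The releasable events in $s_2$ are \emph{pending}. A \emph{release} is a step that enters $X_r$ while some event is pending. The record is unchanged if $s_1$ is taken to end with the last release instead. Each step either preserves the record or makes it longer. In particular, $P_R(s)$ is the longest word in $H_R(s)$.

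\section{Opacity Enforcement under Dynamic Information Release}\label{sec3}

Let $\Sigma_c\subseteq\Sigma$ be the set of controllable events. A full-observation supervisor disables some of them as a function of the string executed so far. The resulting \emph{closed-loop languages} are exactly the nonempty prefix-closed sets $K\subseteq\cL(G)$ with $K(\Sigma\setminus\Sigma_c)\cap\cL(G)\subseteq K$ \cite{ramadge}. An intruder who knows the supervisor only considers strings of $K$.

\begin{definition}\upshape
Let $O\in\{H_R,P_R\}$. A closed-loop language $K$ is an \emph{$O$-solution} if for every $s\in K$ with $\delta(s)\in X_S$ there is a $t\in K$ with $\delta(t)\notin X_S$ and $O(t)=O(s)$. The problem of \emph{$O$-enforcement} asks whether an $O$-solution exists. The \emph{size} of $K$ is the least number of states of a DFA generating it, or $\infty$ if there is none.
\end{definition}

The plant is current-state opaque in the sense of \cite{hou} exactly when $\cL(G)$ is an $H_R$-solution. Every $H_R$-solution is a $P_R$-solution.

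We call $G$ \emph{$k$-bounded} if every string of $\cL(G)$ has at most $k$ occurrences of releasable events. For $k=0$, both problems are the classical one for the natural projection. We speak of \emph{full release} if $\Sigma_{uo}=\emptyset$. Table~\ref{tab} collects the results of Theorems~\ref{thm:und}--\ref{thm:full}.

\begin{table*}
\centering
\caption{Complexity of enforcement by a public full-observation supervisor. Each decidable problem is complete for the class shown.}\label{tab}
\begin{tabular}{l|l|l}
\hline
Plants & Histories ($H_R$) & Projections ($P_R$)\\
\hline
$0$-bounded, or full release & EXPTIME & EXPTIME\\
$k$-bounded, for fixed $k\ge1$ & 2-EXPTIME & $(k+1)$-EXPTIME\\
at most one release per string & 2-EXPTIME & 2-EXPTIME\\
at most two releases per string, or unrestricted & 2-EXPTIME & undecidable\\
\hline
\end{tabular}
\end{table*}

\section{Encoding Pebble Machines in Opacity Constraints}\label{sec4}

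\subsection{Pebble Machines}
Let $\Gamma$ be a finite alphabet, let $h\notin\Gamma$ be a letter called the \emph{pebble}, and put $\Delta=\Gamma\cup\{h\}$. A \emph{pebble machine} $\cM$ has a finite state set $Q$, an initial state $q_0$, and one instruction for each state. Fix $k\in\mathbb N\cup\{\infty\}$. A \emph{configuration} is a pair $(q,w)\in Q\times\Delta^*$ with $|w|_h\le k$. A set $Z$ of configurations is \emph{closed} if every $(q,w)\in Z$ meets the condition attached to the instruction of $q$:
\begin{itemize}
\item $\bigwedge Q'$, where $Q'\subseteq Q$: $(q',w)\in Z$ for all $q'\in Q'$;
\item $\bigvee Q'$, where $Q'\subseteq Q$: $(q',w)\in Z$ for some $q'\in Q'$;
\item $\op{empty}$: $w=\epsilon$;
\item $\op{pop}_c\,q'$, where $c\in\Delta$: $w=w'c$ with $(q',w')\in Z$;
\item $\op{push}_a\,q'$, where $a\in\Gamma$: $(q',wa)\in Z$;
\item $\op{drop}\,q'$: $w=uv$ with $v\in\Gamma^*$ and $(q',uhv)\in Z$.
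\end{itemize}
So $\op{drop}$ inserts a pebble anywhere to the right of the existing ones.

Unions of closed sets are closed, so there is a largest closed set. We say that $q$ \emph{holds at} $w$ if $(q,w)$ belongs to it. By maximality, a configuration belongs to this set if and only if it meets its condition with respect to this set. The machine is \emph{$k$-viable} if $q_0$ holds at $\epsilon$.

We write nested expressions, with one state for each subexpression. We put $\op{true}=\bigwedge\emptyset$ and $\op{false}=\bigvee\emptyset$, and $\op{push}_z$ pushes a word $z$ letter by letter. For $L\subseteq\Delta^*$ given by an NFA we use two abbreviations:
\begin{itemize}
\item $\langle L\rangle$ holds at $w$ iff $w\in L$;
\item $[L]\,q$ holds at $w$ iff $q$ holds at $u$ whenever $w=uv$ and $v\in L$.
\end{itemize}
Both need polynomially many states. Take an NFA for the reversal of $L$, with one initial state and no $\epsilon$-moves. For $\langle L\rangle$, let its state $p$ be the disjunction of $\op{pop}_c\,p'$ over all transitions $(p,c,p')$, and of $\op{empty}$ if $p$ is final. For $[L]\,q$, let $p$ be the conjunction of
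\[
\op{pop}_c\,p'\ \vee\ \op{empty}\ \vee\ \textstyle\bigvee_{c'\ne c}\op{pop}_{c'}\,\op{true}
\]
over all transitions $(p,c,p')$, and of $q$ if $p$ is final. Correctness follows by induction on $|w|$.

\subsection{The Plant of a Pebble Machine}
We describe a plant $G_{\cM,k}$ by nodes and \emph{links}, each link carrying a word. The nodes are the states of $\cM$, a node $\hat q$ for every $\op{drop}$ state $q$, and
\[
\op{in},\ \op{t}_1,\ \op{rel},\ \op{t}_2,\ \op{sec},\ \op{pub},\ \op{mute}.
\]
The initial node is $\op{in}$, and
\[
X_r=\{\op{rel},\op{sec},\op{pub}\},\qquad X_S=\{\op{sec}\}.
\]
For all $c\in\Delta$, $a\in\Gamma$ and $\op{drop}$ states $q$, there are links
\begin{gather*}
\op{in}\lk{\epsilon}\op{t}_1,\qquad \op{t}_1\lk{c}\op{t}_1,\qquad \op{t}_1\lk{\epsilon}\op{rel},\\
\op{rel}\lk{h}\op{t}_2,\qquad \op{t}_2\lk{a}\op{t}_2,\qquad \op{t}_2\lk{\epsilon}\hat q .
\end{gather*}
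Every $q\in Q$ has exactly one incoming link. It is $\op{in}\lk{\epsilon}q$ if the instruction of $q$ is $\op{empty}$, it is $q'\lk{c}q$ if the instruction is $\op{pop}_c\,q'$, and it is $\op{t}_1\lk{\epsilon}q$ otherwise.

The remaining links form \emph{tests}. Each test has its own new event, written $\#$ in every row below.
\begin{center}
\begin{tabular}{l|l|l}
Test & Challenge & Answers\\
\hline
start & $\op{in}\lk{\#}\op{sec}$ & $q_0\lk{\#}\op{pub}$\\
$q=\bigvee Q'$ & $q\lk{\#}\op{sec}$ & $q'\lk{\#}\op{pub}$\\
$q=\bigwedge Q'$ & $q\lk{\#}\op{sec}$ & $q'\lk{\#}\op{pub}$\\
$q=\op{push}_a\,q'$ & $q\lk{a\#}\op{sec}$ & $q'\lk{\#}\op{pub}$\\
$q=\op{drop}\,q'$, first & $q\lk{\#}\op{sec}$ & $\hat q\lk{\#}\op{mute}$\\
$q=\op{drop}\,q'$, second & $\hat q\lk{\#}\op{sec}$ & $q'\lk{\#}\op{pub}$
\end{tabular}
\end{center}
A disjunction has one test, with an answer for every $q'\in Q'$. A conjunction has a separate test for every $q'\in Q'$.

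The letters of $\Gamma$ and the test events are observable, and $\Sigma_r=\{h\}$. All of these events are uncontrollable. A link $e$ carrying $z$ becomes a chain of transitions reading $u_ez$, where $u_e$ is a new unobservable event. The event $u_e$ is controllable unless $e$ is a challenge. The inner states of chains are neither secret nor release states. The result is a DFA. If $k<\infty$, we also count the occurrences of $h$ in the state, and omit the links carrying $h$ once the count is $k$. This makes the plant $k$-bounded. For fixed $k$, the construction takes polynomial time.

A string \emph{spells} the word obtained by erasing its unobservable events. For a configuration $(q,w)$, at most one string leads to $q$ and spells $w$; call it $\pi(q,w)$. If $w$ contains $h$ and $q$ is a $\op{drop}$ state, exactly one string $\pi(\hat q,w)$ leads to $\hat q$ and spells $w$. It visits $\op{rel}$ just before the last $h$. No other strings lead to $\hat q$.

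\begin{proposition}\label{prop:plant}
The plant $G_{\cM,k}$ has a $P_R$-solution iff $\cM$ is $k$-viable. More precisely:
\begin{enumerate}[(i)]
\item If $K$ is a $P_R$-solution, then $Z_K=\{(q,w):q\in Q,\ \pi(q,w)\in K\}$ is closed and contains $(q_0,\epsilon)$.
\item If a closed set $Z$ contains $(q_0,\epsilon)$, there is a $P_R$-solution, which is finite if $Z$ is finite.
\item If $k\le1$, every $P_R$-solution is an $H_R$-solution.
\end{enumerate}
\end{proposition}
\begin{pf}
A test event can only be the last event of a string. A string that spells $w\#$ and ends in $\op{sec}$ or $\op{pub}$ has record $w\#$. A string that spells $uhv\#$, with $v\in\Gamma^*$, and ends in $\op{mute}$ has record $uv\#$. Every secret string ends with a challenge, and a non-secret string with the same record must end with an answer of the same test.

(i) Challenges are uncontrollable. So the start challenge lies in $K$, and its answer gives $(q_0,\epsilon)\in Z_K$. Let $(q,w)\in Z_K$. The condition for $\op{empty}$ holds by construction, and the condition for $\op{pop}$ holds because $K$ is prefix-closed. In the other cases, $K$ contains $\pi(q,w)$ followed by any challenge leaving $q$. For $\bigvee$ and $\bigwedge$, this string has record $w\#$. The matching answer therefore follows some $\pi(q',w)\in K$, as required. For $\op{push}_a\,q'$, the record is $wa\#$, and the answer follows $\pi(q',wa)\in K$. For $\op{drop}\,q'$, the first test gives $\pi(\hat q,uhv)\in K$ with $uv=w$ and $v\in\Gamma^*$. The second test then gives $\pi(q',uhv)\in K$.

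(ii) By induction on $|w|$, the string $\pi(q,w)$ exists for each $(q,w)\in Z$, and each of its prefixes that ends in $Q$ is $\pi(q',w')$ for some $(q',w')\in Z$. For each $\op{drop}$ configuration $(q,w)\in Z$, choose one witness $uhv$ of its condition. Take the strings $\pi(q,w)$ with $(q,w)\in Z$, the chosen strings $\pi(\hat q,uhv)$, and the empty string. Add their extensions by any one challenge or answer, and let $K$ be the prefix-closure.

Every chain begun in $K$ is completed in $K$, and every available challenge is taken. Hence $K$ is a closed-loop language. Each challenge in $K$ has an answer in $K$ with the same record: for the start test because $(q_0,\epsilon)\in Z$, for the $\op{drop}$ tests by the choice of witnesses, and for the other tests because $Z$ is closed. If $Z$ is finite, so is $K$.

(iii) Let $s$ end with a test event and have record $w\#$. Before its last step, the only release state it can visit is $\op{rel}$. If it does so, its only $h$ comes after that visit. So no release occurs before the last step, and
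\[
H_R(s)=\overline{\{P_{\Sigma_o}(w)\}}\cup\{w\#\}.
\]
For such strings, equal records thus imply equal histories. \hfill$\qed$
\end{pf}

\begin{example}\upshape
Let $k=2$, and let a $\op{drop}$ turn $ha$ into $hah$. The challenge of the first test spells $ha\#$ and has history $\{\epsilon,a,ha\#\}$. Its answer spells $hah\#$, releases the first $h$ at $\op{rel}$, and withholds the second. Its history is $\{\epsilon,a,ha,ha\#\}$. The records agree and the histories do not. This is the discrepancy noticed in \cite[Example~2]{hou}, and every pebble after the first depends on it. \hfill$\qed$
\end{example}

\section{Lower Bounds for Enforcement}\label{sec5}

\subsection{Undecidability for Projections}
With an unlimited supply of pebbles, the part of the stack after the last pebble is a queue.

\begin{theorem}\label{thm:und}
$P_R$-enforcement is undecidable, even for plants with $|\Sigma_r|=1$ and at most two releases per string. Moreover, no algorithm separates such plants that have a finite language as a $P_R$-solution from those that have no $P_R$-solution.
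\end{theorem}
\begin{pf}
A queue machine starts in a state $p_0$ with a word $z_0\in\Gamma^+$ in its queue. In a non-halting state $p$ with first letter $a$, it removes $a$, appends a word $z(p,a)$ and moves to a state $\tau(p,a)$. It has an accepting and a rejecting halting state. Such machines simulate Turing machines by rotating the tape through a queue that is never empty; cf.\ \cite{shepherdson}. Hence the accepting and the rejecting queue machines are recursively inseparable.

Define $\cM$ by $q_0=\op{push}_{z_0}\,p_0$. The accepting state is $\op{true}$, the rejecting state is $\op{false}$, and every other state is
\[
p=\bigvee_{a\in\Gamma}\op{drop}\big(\langle L_a\rangle\wedge\op{push}_{z(p,a)}\,\tau(p,a)\big),
\]
where $L_a=(\{\epsilon\}\cup\Delta^*h)\,a\,h\,\Gamma^*$. A word encodes the queue given by its longest suffix without $h$. After a $\op{drop}$, the test $\langle L_a\rangle$ succeeds iff the queue began with $a$ and the pebble was put right after that letter. So $p$ holds at an encoding of the queue iff the next state holds at the resulting encoding of the next queue.

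If the queue machine rejects, backward induction along its run shows that $\cM$ is not $\infty$-viable. If it accepts, the configurations along the run, with those needed for the successful tests, form a finite closed set containing $(q_0,\epsilon)$. Now apply Proposition~\ref{prop:plant} to $G_{\cM,\infty}$. A string of this plant can have a release only at its single visit to $\op{rel}$ and at its last step. \hfill$\qed$
\end{pf}

By the second statement, the problem stays undecidable if only finite-state supervisors are allowed.

\subsection{One Exponential per Withheld Event}
Fix $k\ge0$. By \cite{chandra}, every language in $(k+1)$-EXPTIME is accepted by an alternating Turing machine $\cT$ that uses $k$-fold exponential space and halts on all branches. Given a nonempty input $y$, choose $n\ge|y|+2$, polynomial in $|y|$, so that $\cT$ needs at most $\exp_k(n)-2$ cells. Put $N_i=\exp_i(n)$.

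A configuration of $\cT$ is a word $\gamma_0\cdots\gamma_{N_k-1}$ of cells, one of which carries the state. The two end cells hold the blank $\sqcup$ and are never visited. Each configuration has two successors, possibly equal, numbered $\beta=0,1$. A halting configuration is its own successor. An inner cell $j$ of successor $\beta$ equals $f_\beta(\gamma_{j-1},\gamma_j,\gamma_{j+1})$ for a fixed function $f_\beta$.

Let $\Gamma_i=\{0_i,1_i\}$ for $1\le i\le k$, and let $\Gamma_{k+1}$ consist of the pairs $(\gamma,\beta)$ of a cell and a bit. The letters of $\Gamma_i$ have \emph{level} $i$. Put $\Gamma_{\le i}=\Gamma_1\cup\dots\cup\Gamma_i$ and $\Gamma=\Gamma_{\le k+1}$. For $1\le i\le k+1$, an \emph{$i$-block} is a word
\[
A_0b_0\,A_1b_1\cdots A_{N-1}b_{N-1},\qquad N=N_{i-1},
\]
with \emph{digits} $b_j\in\Gamma_i$. The \emph{address} $A_j$ is empty if $i=1$, and is the $(i-1)$-block of value $j$ otherwise. For $i\le k$, the \emph{value} of the block is $\sum_jb_j2^j<N_i$.

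A \emph{run word} is an infinite concatenation of $(k+1)$-blocks, called \emph{rows} and numbered from $0$. The digits of row $t$ list a configuration and all carry the same bit $\beta_t$. Row $0$ lists the initial configuration and $\beta_0=0$. For $t\ge1$, row $t$ lists successor $\beta_t$ of the configuration in row $t-1$. A finite word is \emph{valid} if it is a prefix of a run word.

The next lemma shows that each pebble lets us compare exponentially longer blocks.

\begin{lemma}\label{lem:eq}
For $1\le i\le k$, there is an expression $\op{Eq}_i$ of size polynomial in $n$ with the following property. Let $w=uhB'zB$ with $|w|_h\le k-i+1$, where $B,B'$ are $i$-blocks and $z\in\Gamma^+$ begins and ends outside $\Gamma_{\le i}$. Then $\op{Eq}_i$ holds at $w$ iff $B=B'$.
\end{lemma}
\begin{pf}
For $i=1$, take
\[
\op{Eq}_1=\bigwedge_{j=1}^n\ \bigvee_{b\in\Gamma_1}\langle\Delta^*h\,\Gamma^{j-1}b\,\Gamma^*b\,\Gamma^{n-j}\rangle .
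\]
For $1\le i<k$, take
\begin{align*}
\op{Eq}_{i+1}&=\bigwedge_{b\in\Gamma_{i+1}}[\,b\,\Gamma_{\le i+1}^*]\ \op{drop}\big(\langle J_b\rangle\wedge\op{Eq}_i\big),\\
J_b&=\Delta^*h\,(\Gamma_{\le i}^*\Gamma_{i+1})^*\,h\,\Gamma_{\le i}^*\,b\,\Gamma^* .
\end{align*}
Let $w=uhB'zB$ satisfy the hypothesis for $i+1$. As $z$ ends outside $\Gamma_{\le i+1}$, the suffixes of $w$ in $b\,\Gamma_{\le i+1}^*$ start exactly at the digits $b$ of $B$. Removing one of them leaves a word that ends with the address $A$ of that digit.

Since $|w|_h\le k-i$, another pebble can be dropped. As $z$ begins outside $\Gamma_{\le i+1}$, the result lies in $J_b$ iff the new pebble immediately precedes an address $A'$ in $B'$ whose digit is $b$. The result then has the form $u'hA'z'A$ and satisfies the hypothesis for $i$. So $\op{Eq}_i$ tests whether $A=A'$. Altogether, $\op{Eq}_{i+1}$ says that every digit of $B$ occurs in $B'$ at the same address. \hfill$\qed$
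\end{pf}

Comparing addresses locates the corresponding digit of the preceding block. This gives the following lemma, proved in the appendix.

\begin{lemma}\label{lem:val}
One can construct in polynomial time an expression $\op{Val}$ that, with the bound of $k$ pebbles, holds at $w\in\Gamma^*$ iff $w$ is valid. One can also construct in polynomial time a DFA for a language $F$ such that a valid word lies outside $F$ iff its next letter is the first digit of a row that follows a universal configuration.
\end{lemma}

\begin{theorem}\label{thm:hard}
Fix $k\ge0$.
\begin{enumerate}[(i)]
\item $P_R$-enforcement is $(k+1)$-EXPTIME-hard for $k$-bounded plants.
\item For each $m\ge1$, there is a $k$-bounded plant of size polynomial in $m$ that has $P_R$-solutions, all of size at least $\exp_{k+1}(m)$.
\end{enumerate}
For $k\le1$, both statements also hold for $H_R$.
\end{theorem}
\begin{pf}
(i) Let $\Gamma_{\rm ok}$ be the set of letters of $\Gamma$ that do not carry the rejecting state. Let $\cM$ have the initial state $\op{Gen}$, where
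\begin{align*}
\op{Gen}&=\op{Val}\wedge\langle\Gamma_{\rm ok}^*\rangle\wedge(\op{One}\vee\op{Both}),\\
\op{One}&=\langle F\rangle\wedge\textstyle\bigvee_{c\in\Gamma}\op{push}_c\,\op{Gen},\\
\op{Both}&=\op{push}_{(\sqcup,0)}\op{Gen}\wedge\op{push}_{(\sqcup,1)}\op{Gen}.
\end{align*}
A valid word has two valid one-letter extensions if its next letter is the first digit of a row $t\ge1$, and one otherwise. As all branches halt, $\cT$ accepts $y$ iff the existential player has a strategy that avoids the rejecting state forever.

Given such a strategy, let $Y$ be the set of valid words that follow it. Add the configurations $(\op{Gen},w)$ for $w\in Y$, and those of the subexpressions that justify them, to the largest closed set. The result is closed, so $\op{Gen}$ holds at $\epsilon$.

Conversely, let $Z$ be closed and contain $(\op{Gen},\epsilon)$, and put $Y=\{w\in\Gamma^*:(\op{Gen},w)\in Z\}$. The words of $Y$ are valid and avoid the rejecting state. Each has a one-letter extension in $Y$, and those outside $F$ have both. This gives the required strategy. Hence $\cT$ accepts $y$ iff $\cM$ is $k$-viable, and Proposition~\ref{prop:plant} applies.

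(ii) Let $\cT$ be a deterministic machine that, on input $1^m$, marks $\exp_k(m)$ cells, runs a binary counter on them, and accepts. It takes at least $\exp_{k+1}(m)$ steps. By part (i), the plant $G_{\cM,k}$ has a solution. Let $K$ be any solution of finite size $M$, and define $Y$ from $Z_K$ as above.

The string $\pi(\op{Gen},w)$ consists of a fixed event, a morphic image of $w$, and another fixed event. So $Y$ is accepted by an automaton with $M$ states. It contains all prefixes of some run word, and hence a word whose last letter carries the accepting state. A shortest such word in $Y$ has length at most $M$. Being valid, it also has length at least $\exp_{k+1}(m)$.

The last claim follows from Proposition~\ref{prop:plant}(iii). \hfill$\qed$
\end{pf}

\begin{remark}\upshape
A state of the DIRM-observer of \cite{hou} consists of an augmented state and two estimates, and there are $2^{O(|X|)}$ such triples. For $k=1$ and large $m$, no supervisor whose memory is such a triple makes the plants in (ii) opaque, however the triple is updated. This applies to all supervisors, and not only to maximally permissive ones.
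\end{remark}

\section{Matching Upper Bounds}\label{sec6}

\subsection{Arenas with Nested Requirements}
We pass to a slightly more general problem, which is preserved by a subset construction. An \emph{arena} $\cA$ is a finite directed multigraph $(V,E)$ with an initial vertex $v_0$, a labeling $\ell:E\to\Lambda\cup\{\epsilon\}$, a set of \emph{forced} edges and a set of \emph{choice} vertices. An edge $e$ is \emph{labeled} if $\ell(e)\neq\epsilon$, and $\ell$ extends to paths by concatenation.

A \emph{behavior} is a nonempty prefix-closed set $K$ of finite paths from $v_0$ with two properties. It is closed under appending forced edges, and each of its paths that ends at a choice vertex has a one-edge extension in $K$.

A \emph{requirement} is a triple $(\Lambda',S,D)$ with $\Lambda'\subseteq\Lambda$ and $S,D\subseteq V$. A behavior $K$ meets it if for every $s\in K$ ending in $S$ there is a $t\in K$ ending in $D$ with $P_{\Lambda'}(\ell(t))=P_{\Lambda'}(\ell(s))$. Requirements $(\Lambda_i,S_i,D_i)$, $1\le i\le m$, are \emph{nested} if $\Lambda_1\subseteq\dots\subseteq\Lambda_m=\Lambda$. A \emph{solution} is a behavior that meets all given requirements.

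For a behavior $K$ and $u\in\Lambda^*$, let $R_u$ be the set of ends of the paths of $K$ with label $u$, and let
\[
C_u=\{e\in E: se\in K\text{ for some $s$ with }\ell(s)=u\}.
\]
Let $K^\circ\supseteq K$ be generated from the empty path by appending $e$ to $s$ whenever $e\in C_{\ell(s)}$ and $e$ leaves the end of $s$. Looking at the last edge, we see that every path of $K^\circ$ has the same label and end as some path of $K$. So $K^\circ$ is a behavior with the same sets $R_u$ and $C_u$, and it meets the same requirements. We call $K$ \emph{uniform} if $K=K^\circ$. A \emph{memory} for a uniform $K$ is a DFA whose state after reading $u\in\ell(K)$ determines $C_u$.

For $U\subseteq V$ and $C\subseteq E$, let $R(U,C)$ be the set of vertices reachable from $U$ along unlabeled edges of $C$. The pair $(U,C)$ is \emph{admissible} if $C$ contains every forced edge with source in $R(U,C)$, and at least one edge leaving each choice vertex of $R(U,C)$. The \emph{subset arena} $\hat\cA$ is defined as follows.
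\begin{itemize}
\item Its choice vertices are the nonempty sets $U\subseteq V$, and $\{v_0\}$ is initial. Its other vertices are the admissible pairs with $U\ne\emptyset$.
\item An unlabeled, unforced edge leads from $U$ to each admissible pair $(U,C)$.
\item For $a\in\Lambda$, let $U'$ be the set of targets of the edges in $C$ with label $a$ and source in $R(U,C)$. If $U'\neq\emptyset$, a forced edge with label $a$ leads from $(U,C)$ to $U'$.
\end{itemize}
This arena has size $2^{O(|V|+|E|)}$. For $S\subseteq V$, let $\hat S$ be the set of pairs with $R(U,C)\cap S\ne\emptyset$.

Suppose that a path $s'$ of $\hat\cA$ visits the pairs $(U_0,C_0)$, \dots, $(U_p,C_p)$ and ends at the last one. It \emph{carries} a path $s$ of $\cA$ if $\ell(s)=\ell(s')$ and every edge of $s$ preceded by exactly $j$ labeled edges lies in $C_j$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:sub}
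\begin{enumerate}[(i)]
\item The ends of the paths carried by $s'$ are exactly the vertices of $R(U_p,C_p)$.
\item If $K'$ is a behavior of $\hat\cA$, the set $K'\dn$ of paths carried by its members is a behavior of $\cA$. For $s\in K'\dn$, a path $se$ lies in $K'\dn$ iff some member of $K'$ that carries $s$ ends at a pair $(U,C)$ with $e\in C$.
\item If $K$ is a behavior of $\cA$, then $\hat\cA$ has a behavior $K\up$ with the following property. Its paths that end at pairs correspond one-to-one, through their labels, to the words $u\in\ell(K)$, and the pair reached for $u$ has $R(U,C)=R_u$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:nest}
Fix $m\ge1$. Whether an arena with $m$ nested requirements has a solution is decidable in $m$-fold exponential time. If it has one, it has a uniform solution with $m$-fold exponential memory. For $m=1$, the memory state after $u$ can be taken to be the set of vertices entered by the last labeled edge of the paths with label $u$, or $\{v_0\}$ if $u=\epsilon$.
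\end{proposition}
\begin{pf}
Obtain $\cA'$ from $\hat\cA$ by deleting the pairs in $\hat S_m\setminus\hat D_m$ and erasing the labels outside $\Lambda_{m-1}$, where $\Lambda_0=\emptyset$. Give it the requirements $(\Lambda_i,\hat S_i,\hat D_i)$ for $i<m$. No forced edge enters a pair, so the behaviors of $\cA'$ are the behaviors of $\hat\cA$ that avoid the deleted pairs.

If $K$ is a solution of $\cA$, then $K\up$ avoids the deleted pairs because $\Lambda_m=\Lambda$. It meets the other requirements by Lemma~\ref{lem:sub}(iii). Conversely, let $K'$ be a solution of $\cA'$. Let $s\in K'\dn$ end in $S_i$ and be carried by $s'\in K'$, which then ends in $\hat S_i$. There is a $t'\in K'$ that ends in $\hat D_i$ and has the same $\Lambda_i$-projection; for $i=m$ take $t'=s'$. By Lemma~\ref{lem:sub}(i), $t'$ carries a path ending in $D_i$. So $K'\dn$ is a solution of $\cA$.

Thus one requirement is removed at the cost of one exponential. An arena without requirements is a safety game. Repeatedly discard the vertices with a forced edge to a discarded vertex, and the choice vertices with no edge to a remaining vertex. A behavior exists iff the initial vertex remains, and then one fixed edge at each choice vertex suffices. This takes polynomial time, which proves the time bound.

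For the memory bound, use the uniform solution $(K'\dn)^\circ$. Let $W_u$ be the set of pairs at which the paths of $K'$ with unerased label $u$ end. By Lemma~\ref{lem:sub}, $W_u$ determines $C_u$. If $m=1$, use one fixed edge at each choice vertex. Then $W_u$ is a single pair, determined by its first component, and this component is the memory state in the statement. If $m\ge2$, take $K'$ uniform by induction, with a memory that is $(m-1)$-fold exponential in the size of $\cA'$. Then $W_{ua}$ is determined by $W_u$, $a$ and the state of that memory. Storing $W_u$ as well multiplies the number of states by a doubly exponential factor. \hfill$\qed$
\end{pf}

Below we turn $G$ into an arena by adding finite deterministic information to its states. Uncontrollable transitions are forced, and there are no choice vertices. Paths then correspond to strings, and behaviors to closed-loop languages. A uniform behavior with $M$ memory states gives a language of size at most $M|V|$.

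\subsection{Enforcement for Projections}

\begin{theorem}\label{thm:proj}
For each fixed $k\ge0$, $P_R$-enforcement is $(k+1)$-EXPTIME-complete for $k$-bounded plants, and every solvable instance has a solution of $(k+1)$-fold exponential size. For plants with at most one release per string, the problem is 2-EXPTIME-complete.
\end{theorem}
\begin{pf}
Hardness is Theorem~\ref{thm:hard}; note that a $1$-bounded plant has at most one release per string.

For a $k$-bounded plant, use the vertices $(x,j,\rho)$ with $0\le\rho\le j\le k$. Here $j$ counts the releasable events so far, and $\rho$ counts those already released. Label observable events by themselves, the $j$th releasable event $\sigma$ by $(\sigma,j)$, and unobservable events by $\epsilon$. For $0\le i\le k$, put
\[
\Lambda_i=\Sigma_o\cup(\Sigma_r\times\{1,\dots,i\}),
\]
and let $S_i$ and $D_i$ be the sets of secret and non-secret vertices with $\rho=i$. The record of a string with $\rho=i$ has exactly $i$ releasable letters, and numbering them gives the $\Lambda_i$-projection of its label. So the $P_R$-solutions are the solutions for these $k+1$ nested requirements. Proposition~\ref{prop:nest} applies.

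With at most one release, let the vertex tell whether an event is pending and whether the release has occurred. Label by themselves the observable events and those releasable events that no release precedes. Label all others by $\epsilon$. Before the release, the record is the $\Sigma_o$-projection of the label. From the release on, it is the whole label and contains a releasable letter. Hence two nested requirements suffice, one for each phase. \hfill$\qed$
\end{pf}

\subsection{Enforcement for Histories}
Let $G$ be an arbitrary plant. Following the augmentation in \cite{hou}, let $\cA$ be $G$ with one bit that tells whether an event is pending. Label a release by a new \emph{marker}, namely $\varrho_a$ if its event is $a\in\Sigma_o$ and $\varrho_\epsilon$ if its event is unobservable. Label every other step $\sigma$ by $P_{\Sigma_o\cup\Sigma_r}(\sigma)$. Let $S$ and $D$ be the sets of secret and non-secret vertices. For a label word $u$, let $\theta(u)$ be $u$ without those letters of $\Sigma_r$ that have no marker anywhere to their right. The next lemma is proved in the appendix.

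\begin{lemma}\label{lem:hist}
For $s,t\in\cL(G)$, we have $H_R(s)=H_R(t)$ iff $\theta(\ell(s))=\theta(\ell(t))$.
\end{lemma}

Let $\cC$ be either $\cA$ or $\hat\cA$; in the second case read $\hat S,\hat D$ for $S,D$. Call a behavior of $\cC$ \emph{$\theta$-opaque} if, for each of its paths $s$ ending in $S$, it has a path $t$ ending in $D$ with $\theta(\ell(t))=\theta(\ell(s))$. By Lemma~\ref{lem:hist}, the $\theta$-opaque behaviors of $\cA$ are the $H_R$-solutions.

Define $\cC^\flat$ by a new labeling $\ell^\flat$ of $\cC$. It keeps the labels in $\Sigma_o$, erases those in $\Sigma_r$, and labels each marker edge by a new letter naming its target vertex. The only requirement of $\cC^\flat$ consists of the whole new alphabet, $S$ and $D$.

\begin{lemma}\label{lem:flat}
Every uniform solution of $\cC^\flat$ is $\theta$-opaque. Conversely, a $\theta$-opaque behavior is a solution of $\cC^\flat$ if $\ell$ is injective on those of its paths that end with a marker edge.
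\end{lemma}
\begin{pf}
Split each path $s=s_1s_2$ after its last marker edge, with $s_1$ empty if there is none. Then $\theta(\ell(s))=\ell(s_1)\ell^\flat(s_2)$.

Let $K$ be a uniform solution and let $s\in K$ end in $S$. Choose $t\in K$ ending in $D$ with $\ell^\flat(t)=\ell^\flat(s)$. Then $s_1$ and $t_1$ have the same new label and the same end, and $\ell^\flat(s_2)=\ell^\flat(t_2)$. By uniformity, $s_1t_2\in K$. This path ends in $D$, and $\theta(\ell(s_1t_2))=\theta(\ell(s))$.

For the converse, $\theta(\ell(s))=\theta(\ell(t))$ gives $\ell(s_1)=\ell(t_1)$ and $\ell^\flat(s_2)=\ell^\flat(t_2)$. Injectivity gives $s_1=t_1$, so $\ell^\flat(s)=\ell^\flat(t)$. \hfill$\qed$
\end{pf}

\begin{theorem}\label{thm:hist}
$H_R$-enforcement is 2-EXPTIME-complete, and hardness holds already for $1$-bounded plants. Every solvable instance has a solution of doubly exponential size.
\end{theorem}
\begin{pf}
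Hardness is Theorem~\ref{thm:hard} with $k=1$.

If $K$ is an $H_R$-solution, then $K\up$ is $\theta$-opaque by Lemma~\ref{lem:sub}(iii). Its paths that end with a labeled edge are determined by their labels, because a pair has at most one outgoing edge with each label. By Lemma~\ref{lem:flat}, $K\up$ is a solution of $\hat\cA^\flat$. Conversely, if $\hat\cA^\flat$ has a solution, let $K'$ be the uniform one given by Proposition~\ref{prop:nest}. It is $\theta$-opaque by Lemma~\ref{lem:flat}, and so is $K'\dn$ by Lemma~\ref{lem:sub}. The arena $\hat\cA^\flat$ has exponential size and one requirement, so Proposition~\ref{prop:nest} gives the time bound.

It remains to bound the size of $K'\dn$. Call the target of the last marker edge of a path in $K'$ its \emph{anchor}; if there is no such edge, the anchor is the initial vertex. When the anchor $U$ is entered, the memory state of $K'$ is $\{U\}$. Hence all paths of $K'$ that carry a given $s$ and share an anchor also share their memory state.

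A DFA for $K'\dn$ stores the end of $s$ and, for each anchor, this memory state and the set of pairs at which these paths end. On an edge $e$, it discards the pairs $(U,C)$ with $e\notin C$, and the transition is undefined if none is left. If $e$ is labeled, it then follows the edges with that label, updates anchors and memory states, and takes all choices allowed by the memory. There are exponentially many anchors, and each needs exponentially many bits. \hfill$\qed$
\end{pf}

The last theorem shows that the lower bounds beyond EXPTIME require the release to be partial.

\begin{theorem}\label{thm:full}
For plants with $\Sigma_{uo}=\emptyset$, the $H_R$-solutions and the $P_R$-solutions coincide, and deciding whether one exists is EXPTIME-complete.
\end{theorem}
\begin{pf}
Split $s=s_1s_2$ after its last release, so that its record is $r=s_1P_{\Sigma_o}(s_2)$. If $r$ has no releasable letter, then $s_1=\epsilon$. Otherwise $s_1$ is the shortest prefix of $r$ that contains all releasable letters of $r$ and leads to $X_r$. So $r$ determines $\theta(\ell(s))=\ell(s_1)P_{\Sigma_o}(s_2)$, and hence the history.

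The labeling of $\cA$ is now injective on paths. By Lemma~\ref{lem:flat}, an $H_R$-solution exists iff $\cA^\flat$ has a solution. By Proposition~\ref{prop:nest}, this is decidable in exponential time. For hardness, take the plants of Theorem~\ref{thm:hard} with $k=0$, declare their unobservable events releasable, and put $X_r=\emptyset$. No record changes. \hfill$\qed$
\end{pf}

\section{Conclusion}\label{sec7}
We determined the complexity of enforcing current-state opacity under the DIRM by a public full-observation supervisor. The exponential bound that \cite{hou} obtains for verification does not extend to enforcement. For histories, exactly one more exponential is needed, in both time and memory. For projections, each withheld event adds an exponential, and without a bound on their number the problem is undecidable.

Our reductions use controllable events that the intruder never sees. We leave open whether the same bounds hold when $\Sigma_c\subseteq\Sigma_o$. It would also be interesting to know which kinds of partially observing supervisors keep the history-based problem decidable.

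\appendix
\section{Remaining Proofs}

\textbf{Proof of Lemma~\ref{lem:val}}\\
All run words have the same sequence of levels, so the level of the next letter of a valid word is well defined. For $1\le i\le k$, the $i$-blocks of a run word are its maximal nonempty factors over $\Gamma_{\le i}$. Their values are $0,1,2,\dots$ modulo $N_i$.

\textit{Step 1: looking back by one block.}
Let $0\le i\le k$, $d\in\{-1,0,1\}$ and $c\in\Gamma_{i+1}$. Consider a valid word $w$ whose next letter has level $i+1$. Let $c_0,\dots,c_{p-1}$ be its letters of that level, and suppose that $p\ge N_i$ and $p-N_i+d\ge0$. We construct an expression $\op{Back}_i(d,c)$ that holds at such a word iff $c_{p-N_i+d}=c$.

For $i=0$, an NFA with $O(n)$ states checks this. For $i\ge1$, let $A_0,\dots,A_p$ be the $i$-blocks of $w$. Then $A_j$ is the address of $c_j$ for $j<p$, and $w$ ends with $A_p$. Put
\[
\op{Back}_i(d,c)=\op{drop}\big(\langle L\rangle\wedge\op{Eq}_i\big),
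\]
where $L$ checks the following:
\begin{itemize}
\item the pebble immediately precedes some $A_j$;
\item exactly one of $A_{j+1},\dots,A_p$ contains no $1_i$;
\item $c_{j+d}$ exists and equals $c$.
\end{itemize}
An NFA of size independent of $n$ can do so. The second condition forces $j<p$. There is one pebble and $1\le k-i+1$, so Lemma~\ref{lem:eq} applies. Thus $\op{Eq}_i$ holds iff $N_i$ divides $p-j$. In that case, exactly $(p-j)/N_i$ of the blocks $A_{j+1},\dots,A_p$ have value zero. Hence the expression holds iff the third condition is met for $j=p-N_i$.

\textit{Step 2: finite-state information.}
A DFA of size polynomial in $n$ can compute the following data from a valid word $w$. Recall that $k$ and $\cT$ are fixed.
\begin{enumerate}[(a)]
\item The level of the next letter. For $k=0$, it is $1$. For $k\ge1$, it is $2$ after $n$ consecutive letters of level $1$. It is $i+1$ after a digit of level $i$, $2\le i\le k$, whose address contains no $0_{i-1}$. Otherwise it is $1$.
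\item For each $i\le k$, whether the longest suffix of $w$ over $\Gamma_{\le i}$ is all of $w$, and whether it contains $1_i$.
\item If the next letter has level $k+1$, whether it is the first or the last digit of its row. This means that its address contains no $1_k$, or no $0_k$, respectively. For $k=0$, one counts modulo $n$.
\item Whether row $0$ is complete and, if it is not, the number of its digits read so far, counted up to $n$.
\item The most recent bit $\beta$ and the most recent state of $\cT$.
\end{enumerate}
These data determine membership in $F$.

\textit{Step 3: the next letter.}
For each $c\in\Gamma$, we construct an expression $\op{Next}_c$ that holds at a valid $w$ iff $wc$ is valid.

Suppose that the next level is $i\le k$. In the first $i$-block, the next digit is $0_i$. In a later block, it is the digit read by $\op{Back}_{i-1}(0,\cdot)$, flipped iff the current block has no $1_i$ so far. This is binary increment modulo $N_i$ with the least significant digit first.

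Suppose that the next level is $k+1$. In row $0$, the digit is determined by (d), since the initial configuration is blank from cell $n$ on. In a later row, the first digit is $(\sqcup,0)$ or $(\sqcup,1)$, and all other digits repeat the most recent bit $\beta$. The last cell is blank. An inner cell is $f_\beta$ applied to the three cells read by $\op{Back}_k(d,\cdot)$ for $d=-1,0,1$.

Thus $\op{Next}_c$ is a disjunction of conjunctions, each made of one regular test from Step~2 and at most three $\op{Back}$ expressions. The regular test guarantees the assumptions of Step~1. Finally, put
\[
\op{Val}=\bigwedge_{c\in\Gamma}[\,c\,\Gamma^*]\ \op{Next}_c .
\]
It holds at $w\in\Gamma^*$ iff $\op{Next}_c$ holds at $u$ for every prefix $uc$ of $w$. By induction on the length of the prefix, this is equivalent to the validity of $w$. \hfill$\qed$

\textbf{Proof of Lemma~\ref{lem:sub}}\\
(i) We use induction on $p$. For $p=0$, the claim is the definition of $R(\{v_0\},C_0)$. For $p\ge1$, a carried path consists of a path carried by $s'$ up to its previous pair, an edge of $C_{p-1}$ with the last label of $s'$, and unlabeled edges of $C_p$. By the induction hypothesis, the first two parts reach exactly $U_p$. The whole paths therefore reach exactly $R(U_p,C_p)$.

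(ii) The initial vertex of $\hat\cA$ is a choice vertex, so $K'\dn$ contains the empty path. It is prefix-closed because $K'$ is. If $se$ is carried by a member of $K'$, a prefix of that member carries $s$ and ends at a pair with $e\in C$.

Conversely, let $s'\in K'$ carry $s$ and end at $(U,C)$, and let $e\in C$ leave the end of $s$. If $e$ is unlabeled, $s'$ carries $se$. Otherwise, a forced edge with the label of $e$ leads from $(U,C)$ to a choice vertex. So $K'$ contains an extension of $s'$ through this edge to a pair, and this extension carries $se$. Admissibility now gives the conditions on forced edges and choice vertices.

(iii) Put $U_\epsilon=\{v_0\}$, and let $U_{ua}$ be the set of targets of the edges of $C_u$ with label $a$. It is nonempty iff $ua\in\ell(K)$.

Let $u\in\ell(K)$. A path of $K$ with label $u$ reaches $U_u$ and then follows unlabeled edges of $C_u$. So $R_u\subseteq R(U_u,C_u)$. Conversely, $U_u\subseteq R_u$, and every unlabeled edge of $C_u$ has its target in $R_u$. Hence $R(U_u,C_u)=R_u$, and $(U_u,C_u)$ is admissible because $K$ is a behavior.

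All edges of $C_u$ have their source in $R_u$. So the edges leaving $(U_u,C_u)$ in $\hat\cA$ lead exactly to the nonempty sets $U_{ua}$. Let $K\up$ consist of the paths that, on reaching $U_u$ with label $u$, can only continue to $(U_u,C_u)$. This is a behavior with the stated property. \hfill$\qed$

\textbf{Proof of Lemma~\ref{lem:hist}}\\
Let $\kappa$ replace each marker $\varrho_a$ by $a$ and erase $\varrho_\epsilon$. Then $P_R(s)=\kappa(\theta(\ell(s)))$. The prefixes of a label word $u$ and the prefixes of $\theta(u)$ have the same set of images under $\theta$. Hence
\[
H_R(s)=\{\kappa(\theta(u')):u'\in\overline{\{\theta(\ell(s))\}}\},
\]
so $\theta(\ell(s))$ determines $H_R(s)$.

Conversely, sort $H_R(s)$ by length to obtain the successive records $r_0=\epsilon,r_1,\dots,r_p$. The change from $r_{j-1}$ to $r_j$ is a release iff the number of releasable letters increases. In that case $r_j$ is a prefix of $r_p$. If the number of observable letters increases too, the marker of this release is $\varrho_a$, where $a$ is the last letter of $r_j$. Otherwise it is $\varrho_\epsilon$. The word $\theta(\ell(s))$ is obtained from $r_p$ by writing each marker at the end of the corresponding prefix $r_j$, where $\varrho_a$ replaces that last letter. So $H_R(s)$ determines $\theta(\ell(s))$. \hfill$\qed$

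\end{document}
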